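# Detection and Estimation of Jump Points in Deconvolution: A Characterization of the Error Laws

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A random vector is observed with an independent additive error of known law, whose characteristic function vanishes on no nonempty open set. We determine when its jump points (atoms) can be learned consistently, their number and positions being unknown. For a mixed measure, made of an arbitrary density and a discrete part, both parts can always be estimated. The existence of a jump can be tested, and the jumps counted, if and only if the differences of finitely many errors have a joint law that is not absolutely continuous. We give the exact minimax risk of this testing problem for every error law and sample size. When a singular continuous part is also allowed, testing, counting and estimating the discrete part are possible if and only if one of these joint laws is at positive total variation distance from the mixtures of its nonzero translates. The two conditions differ, and both can fail for an error of Hausdorff dimension zero.**

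*Keywords*—deconvolution; mixed measure; jump points; universal consistency; minimax test

## I. INTRODUCTION

A probability measure on $\mathbb R^d$ is called *mixed* if it has the form

$$d\mu=f(x)\,dx+\sum_{m=1}^{q}a_m\delta_{\lambda_m},\qquad 0\le q\le\infty, \tag{1}$$

with $f\ge0$ integrable, distinct jump points $\lambda_m$ and amplitudes $a_m>0$. Write $p=\sum_m a_m$. All these quantities are unknown. The data are $Y_i=X_i+\varepsilon_i$, $i\le n$, where the $X_i$ have law $\mu$, the $\varepsilon_i$ have a known law $\nu$, and all are independent.

For $q=0$ this is classical deconvolution, see Stefanski and Carroll [2] and Fan [3]. Devroye [4] proved that every density can then be estimated in $L^1$ if the characteristic function $\Phi_\nu$ is nonzero almost everywhere; see also Meister [5]. Jumps at prescribed positions are treated by van Es, Gugushvili and Spreij [6], [7], Lee et al. [8], [9] and Costa et al. [10]. Unknown jump points are treated, without errors, by Saha and Ramdas [11] and Panov and Ryabchenko [12].

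Our starting point is Filali and Sabre [1]. They estimate $f$ and the $a_m$ when $q$ and the $\lambda_m$ are known, $f$ is uniformly continuous and $\nu$ has a density. They end by asking for a test of the existence of jump points and for their localization. Our goal is to decide for which error laws these problems can be solved. Several results use the identifiability hypothesis

**(H)** the set of zeros of $\Phi_\nu$ has empty interior.

Without errors, a jump reveals itself through ties in the sample. With errors, the answer depends on their differences. For $j\ge2$ put

$$D_jy=(y_2-y_1,\dots,y_j-y_1),\qquad \nu_j=\text{law of }D_j\varepsilon .$$

Let $s_j$ be the mass of the singular part of $\nu_j$ with respect to Lebesgue measure, and set $s_0=s_1=0$. The *order* of $\nu$ is

$$k=\inf\{j:s_j>0\}\in\{2,3,\dots,\infty\}.$$

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. We call $\nu$ *rigid* if, for some $j\ge2$,

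$$\inf\big\{\|\nu_j*\tau-\nu_j\|:\ \tau\text{ a probability measure},\ \tau(\{0\})=0\big\}>0. \tag{2}$$

Under (H), we prove that consistent procedures exist exactly in the following cases.

| Problem | Over all mixed measures | Over all probability measures |
|---|---|---|
| Estimating the density part in $L^1$ | always | never |
| Estimating the discrete part | always | iff $\nu$ is rigid |
| Testing for jumps, or counting them | iff $k<\infty$ | iff $\nu$ is rigid |

Errors with a density have infinite order. For them, under (H), the test requested in [1] exists when $f$ is uniformly continuous, but not when $f$ is only known to be infinitely differentiable. Errors of finite order arise naturally with multivariate data. For instance, a Gaussian error on a fixed coordinate of a pair has order 2 and is not rigid. If the affected coordinate is chosen at random, the error is rigid.

Our impossibility proofs use the topological method of Le Cam and Schwartz [13], Dembo and Peres [14] and Devroye and Lugosi [15]. That method applies directly to errors with a density. To our knowledge, the two exact conditions on $\nu$, the formula for the minimax risk and the estimation result for all measures (1) are new.

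Section II estimates the two parts of a mixed measure. Section III treats tests and the number of jumps. Section IV allows a singular continuous part, and Section V gives examples.

## II. ESTIMATION OF THE DENSITY AND OF THE AMPLITUDES

A procedure is *consistent* on a class if it converges in probability to the true value for each fixed $\mu$ in the class. A test is a statistic with values in $[0,1]$, and its target is $\mathbf 1\{q\ge1\}$.

Discrete measures $\sigma_n$ converge to $\sigma$ *atom by atom* if their total masses converge to that of $\sigma$ and, for each atom $\lambda$ of $\sigma$, there are $x_n\to\lambda$ with $\sigma_n(\{x_n\})\to\sigma(\{\lambda\})$. We denote the discrete part of $\mu$ by $\mu^{\rm d}$.

Universally measurable procedures are allowed throughout. The extrema and selections below can be taken of this kind by the Jankov–von Neumann theorem. An estimate is arbitrary when its set of candidates is empty.

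### A. Construction of the Estimates

Following the idea of Donoho [16], let $\mathcal C_n$ be the set of probability measures $\mu'$ such that the distribution function of $\mu'*\nu$ is uniformly within $n^{-1/3}$ of the empirical distribution function. We metrize weak convergence by $\sup|\int g\,d(\mu-\mu')|$, taken over 1-Lipschitz functions with $|g|\le1$.

**Lemma 1** *Assume (H) and let $\mu$ be any probability measure. Almost surely, $\mu\in\mathcal C_n$ for all large $n$, and $\operatorname{diam}\mathcal C_n\to0$.*

*Proof:* The first assertion follows from the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma. On that event, $\mu_n\in\mathcal C_n$ implies $\mu_n*\nu\to\mu*\nu$ weakly. The sequence $(\mu_n)$ is tight, because

$$\mu_n(|x|>2R)\,\nu(|x|\le R)\le\mu_n*\nu(|x|>R).$$

By (H), the characteristic function of any limit point agrees with that of $\mu$ on a dense set. Hence $\mu_n\to\mu$. ∎

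Choose $\tilde\mu\in\mathcal C_n$ and the bandwidth $b=(\operatorname{diam}\mathcal C_n+1/n)^{1/(d+2)}$. Let $K$ be a Lipschitz probability density supported in the unit ball, and $K_b=b^{-d}K(\cdot/b)$. Define

$$\hat f_n=\min\big(K_b*\tilde\mu,\ b^{-d/2}\big).$$

For the jumps, choose a closed ball $B(\hat\lambda_1,b)$ of maximal $\tilde\mu$-mass $\hat a_1$. Remove the mass in this ball and repeat with the remaining measure, for $J=\lceil b^{-1/2}\rceil$ steps in all. Put

$$\hat\sigma_n=\sum_{m\le J}\hat a_m\delta_{\hat\lambda_m},\qquad \tilde q_n=\#\{m\le J:\hat a_m\ge1/\log(e+1/b)\}.$$

### B. Consistency for Every Mixed Measure

**Theorem 1**

*1) Under (H), for every mixed measure, almost surely $\|\hat f_n-f\|_1\to0$ and $\hat\sigma_n\to\mu^{\rm d}$ atom by atom.*

*2) If moreover $f\in L^{1+\gamma}$ for some $\gamma>0$, in particular if $f$ is uniformly continuous, then $\tilde q_n\to q$ almost surely.*

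*3) If (H) fails, no estimate of $f$ is $L^1$-consistent for all mixed measures.*

*Proof:* 1) We work on the event of Lemma 1 with $n$ large. Then $b\to0$, and $\tilde\mu$ is within $b^{d+2}$ of $\mu$. Let $A^b$ be the closed $b$-neighborhood of a Borel set $A$. Integrating $(b-\operatorname{dist}(\cdot,A))_+$ gives

$$\mu(A)\le\tilde\mu(A^b)+b,\qquad\tilde\mu(A)\le\mu(A^b)+b. \tag{3}$$

Also $\|K_b*(\tilde\mu-\mu)\|_\infty=O(b)$. By Lebesgue's differentiation theorem, $\hat f_n\to f$ almost everywhere.

For a finite set $F$ of jump points, (3) shows that $K_b*\tilde\mu$ has mass at least $\mu(F)-b$ on $F^{2b}$. The mass of $\hat f_n$ on that set is $O(b^{d/2})$. Hence $\limsup\int\hat f_n\le1-p=\int f$. By dominated convergence,

$$\|\hat f_n-f\|_1=2\int(f-\hat f_n)_++\int\hat f_n-\int f\to0 .$$

The union of the balls $B(\hat\lambda_m,2b)$ has volume $O(Jb^d)\to0$. So (3) and the integrability of $f$ give $\limsup\sum_m\hat a_m\le p$.

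Let $\lambda$ be a jump point of amplitude $a$. Then $\tilde\mu(B(\lambda,b))\ge a-b$. Some selected ball meets $B(\lambda,b)$, since otherwise all $J$ selected masses would be at least $a-b$. The first such ball has its center within $2b$ of $\lambda$, and its selected mass satisfies

$$a-b\le\hat a_m\le\tilde\mu(B(\lambda,3b))\le\mu(B(\lambda,4b))+b\to a. \tag{4}$$

Any finitely many jump points eventually receive distinct balls. Thus $\liminf\sum_m\hat a_m\ge p$, which proves 1).

2) By (4), $\liminf\tilde q_n\ge q$. Suppose $q<\infty$. By Hölder's inequality, $\sup_x\int_{B(x,4b)}f=O(b^c)$ for some $c\in(0,1]$. The balls centered within $2b$ of a jump of amplitude $a$ have total selected mass at most $a+O(b^c)$, and the first takes at least $a-b$. By (3), a ball centered farther than $2b$ from all jump points has mass $O(b^c)$. So eventually only $q$ masses exceed the threshold. A uniformly continuous integrable function is bounded, so it satisfies the assumption.

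3) Suppose $\Phi_\nu=0$ on $B(t_0,r)$, so that $|t_0|>r$. Take a density $g$ whose Fourier transform is supported in $B(0,r)$. The two densities $g(x)(1\pm\cos t_0\cdot x)$ give the same law of $Y$. ∎

## III. TEST FOR THE EXISTENCE OF JUMP POINTS

For each $j\ge2$, fix a Lebesgue-null Borel set $\mathcal N_j$ carrying the singular part of $\nu_j$. We call $(y_1,\dots,y_j)$ a *tie* if $D_jy\in\mathcal N_j$. The *tie test* rejects $q=0$ when some subsample, taken in the order of its indices, is a tie.

### A. The Exact Minimax Risk

Fix finitely many amplitudes $a=(a_1,\dots,a_q)$. Let $\mathcal M(a)$ be the set of mixed measures with these amplitudes, and $\mathcal M_0$ the set of absolutely continuous laws. Define

$$R_n(a)=\inf_T\Big\{\sup_{\mathcal M_0}E_\mu T+\sup_{\mathcal M(a)}E_\mu(1-T)\Big\}.$$

**Theorem 2** *For every error law and every $n$, the tie test attains this infimum, and*

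$$R_n(a)=E\prod_{m=1}^q\big(1-s_{N_m}\big), \tag{5}$$

*where $(N_0,N_1,\dots,N_q)$ is multinomial with $n$ trials and probabilities $(1-p,a_1,\dots,a_q)$.*

*Proof:* Denote the right side by $R$. Under $\mathcal M_0$ the sample has a density, so there is almost surely no tie. Under $\mathcal M(a)$, group the observations according to their jump point. Given the groups, a group of size $j$ is a tie with probability $s_j$, independently of the others. The risk of the tie test is therefore at most $R$.

Conversely, draw the $\lambda_m$ independently from the standard Gaussian law, and fix any $f$ of mass $1-p$. Let $Q$ be the resulting law of the sample. Let $Q'\le Q$ be the part coming from the event that none of the $q$ groups is a tie. Its mass is $R$.

The measure $Q'$ is absolutely continuous. Indeed, given the groups, a group of size $j$ is an invertible linear image of $(\lambda_m+\varepsilon_1,D_j\varepsilon)$. The first component has a density given the errors, and the second has a density off $\mathcal N_j$. The groups and the remaining observations are independent, and the latter have densities.

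Let $\varphi_h$ be the $N(0,h^2I_d)$ law. Then $Q*\varphi_h^{\otimes n}$ is a mixture of sample laws from $\mathcal M_0$. The risk of any test $T$ is thus at least

$$\int T\,d(Q'*\varphi_h^{\otimes n})+\int(1-T)\,dQ'.$$

As $h\to0$, $Q'*\varphi_h^{\otimes n}\to Q'$ in total variation, and this sum tends to $R$. ∎

In particular, $R_n(a)=1$ for all $n$ when the order is infinite. A finite order determines the necessary sample size. Let $R_n(q,p)$ be the minimax risk against all mixed measures with at most $q$ jumps of total amplitude at least $p$.

**Corollary 1** *Let $\nu$ have order $k<\infty$. If $q\to\infty$, $0<p\le1$ and $np/q^{1-1/k}\to c\in(0,\infty)$, then*

$$R_n(q,p)\to\exp(-s_kc^k/k!).$$

*Proof:* The same test is optimal for every $a$, so $R_n(q,p)=\sup_aR_n(a)$. First replace $n$ by a Poisson variable of mean $n$. Then (5) becomes $\exp(-\sum_mL(na_m))$, where

$$L(u)=-\log\sum_{j\ge0}e^{-u}\frac{u^j}{j!}(1-s_j)\sim\frac{s_ku^k}{k!}\qquad(u\to0).$$

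The absolutely continuous part of $\nu_j$ does not charge samples containing a tie of size $k$. Using disjoint blocks, we get $1-s_j\le(1-s_k)^{\lfloor j/k\rfloor}$. Hence $L(u)/u$ is bounded away from zero on $[u_0,\infty)$ for each $u_0>0$.

Equal amplitudes $p/q$ give $\sum_mL(na_m)\to s_kc^k/k!$. For arbitrary amplitudes, fix $\eta,u_0>0$. If those with $na_m>u_0$ have total at least $\eta p$, the sum tends to infinity, because $np\to\infty$. Otherwise Hölder's inequality gives

$$\sum_{na_m\le u_0}(na_m)^k\ge(1-\eta)^k(np)^k/q^{k-1}.$$

Letting $\eta,u_0\to0$ proves the Poisson version. Since $R_n(a)$ is nonincreasing in $n$, comparison with Poisson sample sizes of means $(1\pm\eta)n$ gives the result. ∎

### B. Consistent Tests and the Number of Jumps

A trivial minimax risk does not by itself exclude a consistent test. For that we pass to the differences of the observations.

**Lemma 2** *Let $0\le T_n\le1$ satisfy $E_\mu T_n\to\theta(\mu)$ on a class of laws, the class and $\theta$ being translation invariant. Then on this class*

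$$G_n(\mu):=E_\mu T_n(D_{n+1}Y)\to\theta(\mu).$$

*If $\nu$ has infinite order, each $G_n$ is weakly continuous on the set of all probability measures.*

*Proof:* Given $Y_1$, the vector $D_{n+1}Y$ is a sample of size $n$ from the model with $\mu$ translated by $-Y_1$. Dominated convergence gives the first assertion.

The law of $D_{n+1}Y$ is the convolution of $\nu_{n+1}$ with the law of $D_{n+1}X$. Convolution with a density turns weak convergence into convergence in total variation, which gives the second assertion. ∎

**Theorem 3** *For every error law, the following are equivalent.*

*a) The order $k$ is finite.*

*b) Some test is consistent on the mixed measures with $q\le1$ and $f\in C^\infty$.*

*c) For every mixed measure, the tie test is almost surely correct for all large $n$.*

*Under (H), they are also equivalent to:*

*d) There is an estimate $\hat q_n$ such that $\hat q_n\to q$ almost surely for every mixed measure.*

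*Proof:* Each of c) and d) implies b). Under a), ties have probability zero if $q=0$. If $q\ge1$, disjoint blocks of size $k$ are independently ties with probability at least $a_1^ks_k>0$. This gives c).

*b) implies a).* Suppose that $k=\infty$, and apply Lemma 2 to the test. Start with $n_0=1$ and a law $\mu_0$ with a smooth, compactly supported density. Fix points $x_j$ with $|x_j|\to\infty$.

Given $\mu_{j-1}$ and $n_{j-1}$, put $w_j=2^{-j-3}/(n_{j-1}+1)$. Choose $n_j>n_{j-1}$ such that

$$G_{n_j}\big((1-w_j)\mu_{j-1}+w_j\delta_{x_j}\big)>3/4 .$$

By weak continuity, this inequality persists when $\delta_{x_j}$ is replaced by a sufficiently narrow smooth density supported in $B(x_j,1)$. Call the resulting law $\mu_j$.

The $\mu_j$ converge in total variation to a law $\mu$. Its density is a locally finite sum of smooth functions, so $G_n(\mu)\to0$. However,

$$|G_{n_j}(\mu)-G_{n_j}(\mu_j)|\le(n_j+1)\sum_{i>j}w_i\le1/8$$

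for every $j$, a contradiction.

*a) and (H) imply d).* We first estimate $p$ from below. Observations from different jump points may form a tie, and the construction has to allow for this. Define

$$V=\{e:P(D_k(e,\varepsilon_2,\dots,\varepsilon_k)\in\mathcal N_k)>0\},\qquad v=\nu(V)>0,$$

$$W=\{y:P(D_k(y,Y_2,\dots,Y_k)\in\mathcal N_k)>0\}.$$

Let $\mathcal E$ be the event that $X_1$ is a jump point and $\varepsilon_1\in V$. We claim that $\{Y_1\in W\}=\mathcal E$ almost surely, so that

$$P(Y_1\in W)=vp. \tag{6}$$

On $\mathcal E$ we have $Y_1\in W$, since $X_2,\dots,X_k$ all equal the jump point $X_1$ with positive probability. For the converse, it suffices to show that $D_kY\in\mathcal N_k$ implies $\mathcal E$ almost surely.

- Suppose $X_1$ is drawn from the density part. By minimality of $k$, the vector $(Y_3-Y_2,\dots,Y_k-Y_2)$, which is empty if $k=2$, has a density. Given this vector, $Y_1-Y_2$ has a density. So a tie has probability zero.
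- Given $(X_1,\dots,X_k)=x$, a tie means that $D_k\varepsilon$ lies in the Lebesgue-null set $\mathcal N_k-D_kx$. Since $\nu_k$ is absolutely continuous off $\mathcal N_k$, this forces $D_k\varepsilon\in\mathcal N_k$, and hence $\varepsilon_1\in V$, almost surely.

This proves (6).

Split the observations of odd index into consecutive blocks of size $k-1$. Let $W_n$ be the set of $y$ that form a tie when placed before one of the blocks completed by time $n$. A fixed $y\in W$ almost surely belongs to some $W_n$, and a fixed $y\notin W$ almost surely belongs to none. By Fubini's theorem and (6), $\mu*\nu(W_n)\uparrow vp$ almost surely.

Let $u_n$ be the proportion of the observations of even index that lie in $W_n$, and put $\underline p_n=(u_n-n^{-1/3})/v$. By Hoeffding's inequality, almost surely $\underline p_n\to p$ and $\underline p_n\le p$ for all large $n$.

Let $A_j(\mu')$ be the largest mass that $\mu'$ gives to a set of at most $j$ points. By tightness and the portmanteau theorem, $A_j$ is weakly upper semicontinuous. Lemma 1 then shows that $\sup_{\mathcal C_n}A_j$ tends to $A_j(\mu)$ and is eventually at least $A_j(\mu)$. Define

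$$\hat q_n=\inf\Big\{j\ge0:\ \sup_{\mathcal C_n}A_j\ge\underline p_n\Big\}.$$

If $j<q$, then $A_j(\mu)<p$, so eventually $\hat q_n>j$. If $q<\infty$, then $A_q(\mu)=p$, so eventually $\hat q_n\le q$. ∎

## IV. JUMP POINTS OF AN ARBITRARY MEASURE

Now $\mu$ may have a singular continuous part. We still write $q$ and $p$ for the number and total mass of its atoms. A tie no longer proves that there is an atom, so a different argument is needed.

**Theorem 4** *Under (H), the following are equivalent.*

*a) The error law is rigid.*

*b) Some test of $q=0$ against $q\ge1$ is consistent on all probability measures.*

*c) Some estimate of $p$ is consistent on all probability measures.*

*d) There are estimates such that, for every probability measure, almost surely $\hat q_n\to q$ and $\hat\sigma_n\to\mu^{\rm d}$ atom by atom.*

Clearly d) implies b) and c). We prove the remaining implications in turn.

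### A. Rigid Errors

**Lemma 3** *If (2) holds for $j=r$, there are $c>0$ and an upper semicontinuous function $0\le\phi\le1$ such that $\Psi(z)=\int\phi(z+u)\,\nu_r(du)$ satisfies*

$$\Psi(z)\le\Psi(0)-c\quad\text{for every }z\ne0 .$$

*Proof:* Let $3c$ be the infimum in (2), and $F_i=\{1/i\le|z|\le i\}$. We begin with the minimax argument of Kraft and Le Cam [17]. The probability measures on $F_i$ form a weakly compact convex set. Moreover, $\|\nu_r-\nu_r*\tau\|$ is the supremum of $\int g\,d(\nu_r-\nu_r*\tau)$ over continuous $0\le g\le1$. The minimax theorem therefore gives a continuous $0\le g_i\le1$ with

$$\int g_i(z+u)\,\nu_r(du)\le\int g_i\,d\nu_r-2c\qquad(z\in F_i).$$

By weak compactness in $L^2(\nu_r)$ and Mazur's lemma, there are finite convex combinations $\psi_i$ of $g_i,g_{i+1},\dots$ that converge $\nu_r$-almost everywhere. Put $\psi=\liminf\psi_i$. Fatou's lemma shows that $\psi$ satisfies the displayed inequality for every $z\ne0$.

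Take $\phi=\inf_{i\ge I}\psi_i$. It is upper semicontinuous and at most $\psi$. For $I$ large, $\int\phi\,d\nu_r\ge\int\psi\,d\nu_r-c$. ∎

*Proof that a) implies d):* By Fatou's lemma, $\Psi$ is upper semicontinuous. The key observation is that

$$\Psi-c\,\mathbf 1_{\{0\}}=\min(\Psi,\Psi(0)-c)$$

is upper semicontinuous too. Let $H(\mu)$ be the expectation of this function at $D_rX$, and let $S(\mu)=\sum_ma_m^r=P(D_rX=0)$. Then $H$ is weakly upper semicontinuous, and

$$E_\mu\phi(D_rY)=H(\mu)+c\,S(\mu). \tag{7}$$

Let $\bar\phi_n$ be the average of $\phi\circ D_r$ over the disjoint consecutive blocks of $r$ observations. Define

$$\mathcal C_n'=\{\mu'\in\mathcal C_n:\ |E_{\mu'}\phi(D_rY)-\bar\phi_n|\le n^{-1/3}\}.$$

By Lemma 1 and Hoeffding's inequality, almost surely $\mu\in\mathcal C_n'$ for all large $n$. Every sequence $\mu_n\in\mathcal C_n'$ then converges weakly to $\mu$, and the left side of (7) converges along it to its value at $\mu$. Upper semicontinuity of $H$ yields

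$$\liminf S(\mu_n)\ge S(\mu). \tag{8}$$

As in the weak atomic topology of Ethier and Kurtz [18], this forces the atoms to converge. Let $\lambda$ be an atom of mass $a$, and $B$ an open ball centered at $\lambda$. Apply the portmanteau theorem to $\mu_n^{\otimes r}$ and the closed set $\{(x,\dots,x):x\notin B\}$. Together with (8), it gives

$$\liminf\sum_{x\in B}\mu_n(\{x\})^r\ge a^r,\qquad\text{hence}\qquad\liminf\max_{x\in B}\mu_n(\{x\})^{r-1}\ge\frac{a^r}{\mu(\bar B)}.$$

Shrinking $B$ gives points $x_n\to\lambda$ with $\liminf\mu_n(\{x_n\})\ge a$. Weak convergence gives $\limsup\mu_n(\{x_n\})\le a$.

It follows that $\liminf q(\mu_n)\ge q$ and $\liminf p(\mu_n)\ge p$ for every such sequence. Let $\hat q_n$ be the minimum of $q(\cdot)$ on $\mathcal C_n'$. Let $\hat\sigma_n$ be the discrete part of a member of $\mathcal C_n'$ that minimizes $p(\cdot)$ within $1/n$. Since $\mu$ is eventually a candidate, both estimates converge as required. ∎

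### B. Errors That Are Not Rigid

For a random sequence $Z$ independent of the errors, let $e_n(Z)$ be the total variation distance between the law of $D_n(\varepsilon+Z)$ and $\nu_n$. This quantity is:

- nondecreasing in $n$, and subadditive over independent sums;
- convex and weakly lower semicontinuous in the law of $Z$;
- unchanged if $Z_1,\dots,Z_n$ are permuted or given a common translation.

**Lemma 4** *If $\nu$ is not rigid, then for all $n\ge2$ and $\eta>0$ there is an infinite exchangeable sequence $Z$ such that $e_n(Z)\le\eta$ and the law of $Z_1-Z_2$ has no atom.*

*Proof:* Fix $N\ge\max(n,6)$ and $\delta>0$. Since (2) fails for $j=N$, there is a random vector $U=(U_1,\dots,U_N)$, whose components are never all equal, with $e_N(U)\le\delta$. After a uniform random permutation, $U$ is exchangeable and $P(U_1\ne U_2)\ge2/N$.

Let $U'$ be the sum of $N$ independent copies of $U$, so that $e_N(U')\le N\delta$. The difference $U_1'-U_2'$ is a sum of $N$ independent symmetric terms. They all vanish with probability at most $e^{-2}$. Otherwise, given the terms up to sign, their sum vanishes with probability at most $1/2$. Thus $P(U_1'=U_2')\le(1+e^{-2})/2$.

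Draw $I_0,I_1,\dots$ independently and uniformly from $\{1,\dots,N\}$, and put $Z_i'=U'_{I_i}-U'_{I_0}$ for $i\ge1$. This sequence is exchangeable. Comparing sampling with and without replacement, as in Diaconis and Freedman [19], we get

$$e_n(Z')\le N\delta+n^2/N,\qquad P(Z_1'=Z_2')\le3/4 .$$

The first bound can be made arbitrarily small by choosing $N$ and then $\delta$.

Since $Z_1'$ has the law of $Z_2'-Z_1'$, we have $|\Phi_\nu(t)|^2\,|1-Ee^{it\cdot Z_1'}|\le2e_n(Z')$. Integrating over a ball about the origin on which $|\Phi_\nu|^2\ge1/2$ gives

$$E\min(1,|Z_1'|^2)\le C_\nu\,e_n(Z').$$

Take independent sequences $Z^{(j)}$ of this kind with $e_n(Z^{(j)})\le\eta4^{-j}$, $j\ge1$. By the last bound, $Z_i=\sum_jZ_i^{(j)}$ converges absolutely almost surely. The sequence $Z$ is exchangeable, and $e_n(Z)\le\eta$.

The terms $Z_1^{(j)}-Z_2^{(j)}$ are independent and symmetric. Almost surely they tend to zero and infinitely many are nonzero. Condition on them up to sign, and select a nonzero subsequence whose norms decrease by a factor of at least 3 at each step. Different signs on this subsequence give different sums. Hence $Z_1-Z_2$ has no atom. ∎

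*Proof that b) or c) implies a):* Either assumption gives statistics $0\le T_n\le1$ with $E_\mu T_n\to\theta(\mu)$ for all $\mu$. Here $\theta$ is translation invariant, equals 0 on atomless laws, and equals 1 on finitely supported laws.

On the laws of infinite exchangeable sequences, consider the pseudometric

$$\Delta(X,X')=\sum_{j\ge2}2^{-j}\big\|\mathcal L(D_j(X+\varepsilon))-\mathcal L(D_j(X'+\varepsilon))\big\|,$$

where $\mathcal L$ denotes the law.

This pseudometric is complete. Indeed, in a Cauchy sequence we may replace each $X$ by $(X_{i+1}-X_1)_{i\ge1}$, which is at distance zero from it. The laws of $X_2-X_1+\varepsilon_2-\varepsilon_1$ converge, so these new sequences are tight. Any weak limit point is exchangeable. It is also a $\Delta$-limit, because weak and total variation limits coincide.

The functions $G_n(X)=E\,T_n(D_{n+1}(X+\varepsilon))$ are $\Delta$-continuous. By de Finetti's theorem and Lemma 2, they converge to $G(X)=E\,\theta(\mu_X)$, where $\mu_X$ is the directing random measure of $X$. By Baire's theorem, $G$ has a point of continuity.

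The set $\{G=1\}$ is dense. Sampling with replacement from $X_1,\dots,X_M$ gives a finitely supported directing measure, and changes $X$ by at most $\sum_j2^{-j}j^2/M$.

If $\nu$ is not rigid, the set $\{G=0\}$ is also dense. Take $Z$ from Lemma 4, independent of $X$. Then $\Delta(X,X+Z)\le\eta+2^{-n}$. The terms of $X+Z$ are almost surely distinct, so its directing measure is atomless.

Thus $G$ would have no point of continuity. This contradiction completes the proof of Theorem 4. ∎

## V. EXAMPLES OF ERROR LAWS

**Proposition 1** *The following implications hold:*

$$\nu\text{ has an atom}\ \Rightarrow\ \nu\text{ is rigid}\ \Rightarrow\ k<\infty\ \Rightarrow\ \nu\text{ is not absolutely continuous}.$$

*None can be reversed, even among compactly supported laws on $\mathbb R$, which all satisfy (H). Some such law has infinite order and is carried by a set of Hausdorff dimension zero.*

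*Proof:* Suppose $\nu$ has an atom. The Cauchy–Schwarz inequality gives $\nu_2(\{z\})<\nu_2(\{0\})$ for $z\ne0$, since equality would make the atoms of $\nu$ periodic. The atoms of $\nu_2$ are summable, so the gap is uniform in $z$ and (2) holds. The second implication follows from the continuity of translations in $L^1$. The third is immediate.

*An atomless rigid law.* Let $\varepsilon=\sum_{j\ge1}\xi_j10^{-j}$, with independent fair digits $\xi_j\in\{0,1\}$. Then $\varepsilon_2-\varepsilon_1$ has digits in $\{-1,0,1\}$. At level $j\ge1$, its support $F$ is covered by intervals of length $\frac2910^{-j}$, separated by gaps of length at least $g_j=\frac7910^{-j}$. Put $g_0=\infty$.

For $z>0$ choose $j\ge0$ with $g_{j+1}\le z<g_j$. When digit $j+1$ equals 1, which has probability $1/4$, adding $z$ moves the point out of $F$. The case $z<0$ is symmetric. So the infimum in (2) for $\nu_2$ is at least $1/4$.

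*The other two examples.* Put $M_0=1$, $M_j=2^{(j+1)!}$ and $m_j=M_j/M_{j-1}$ for $j\ge1$. Let

$$\varepsilon=\sum_{j\ge1}B_jU_j/M_j,$$

where all variables are independent, $U_j$ is uniform on $\{0,\dots,m_j-1\}$, and $B_j\in\{0,1\}$ vanishes with probability $\pi_j$.

Let $F$ be the set of points of $[-1,1]$ that are within $1/M_j$ of $M_{j-1}^{-1}\mathbb Z$ for infinitely many $j$. It has dimension zero, because $\sum_jM_{j-1}M_j^{-s}<\infty$ for all $s>0$. By the Borel–Cantelli lemma, $F$ carries $\nu$ if $\sum\pi_j=\infty$, and carries $\nu_2$ if $\sum\pi_j^2=\infty$.

For $\pi_j=(j+1)^{-1/2}$, the order is therefore 2. This law is not rigid, since $\|\nu*\delta_{1/M_j}-\nu\|\le\pi_j+1/m_j\to0$ and we may translate a single error in (2).

For $\pi_j=1/(j+1)$, the law $\nu$ is still carried by $F$. Take $n$ errors and condition on all their variables $B_j$. Since $\sum\pi_j^2<\infty$, there is almost surely a level $J$ beyond which at most one of the $n$ errors has $B_j=0$ at each level. For $j>J$, the vector of the $n-1$ digit differences is then uniform modulo $m_j$.

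Let $\Gamma$ be the contribution of the levels $j>J$ to $D_n\varepsilon$. For a nonzero $\ell\in M_J\mathbb Z^{n-1}$, consider the first $j>J$ with $\ell\notin M_j\mathbb Z^{n-1}$. Level $j$ contributes a zero factor to $Ee^{2\pi i\ell\cdot\Gamma}$. Hence $\Gamma$ is uniform modulo $M_J^{-1}\mathbb Z^{n-1}$, and so has a density. Therefore $\nu_n$ is absolutely continuous for every $n$. ∎

The last example also completes the table of Section I. The obstruction here is already present in samples without errors.

**Corollary 2** *For no error law can the density of the absolutely continuous part be estimated consistently in $L^1$ over all probability measures.*

*Proof:* Suppose it can. Averaging $\min(1,\int|\hat f_n|)$ over simulated errors gives a statistic of an exact sample whose mean tends to the absolutely continuous mass of the sampled law.

Apply it to samples from $\mu*\nu^*$, where $\nu^*$ is the product of $d$ copies of the last example. This law is singular and has infinite order. By Lemma 2, the absolutely continuous mass of $\mu*\nu^*$ is a pointwise limit of weakly continuous functions of $\mu$. It equals 1 on absolutely continuous laws and 0 on finitely supported laws. Both sets are dense, contradicting Baire's theorem. ∎

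**Proposition 2** *Let $j\ge2$. If $\nu$ charges a bounded set of upper box dimension $\alpha$ with $j\alpha<(j-1)d$, then $s_j>0$. If $\Phi_\nu(t)=O(|t|^{-\beta})$ with $2j\beta>(j-1)d$, then $s_j=0$. Every finite order $k\ge2$ occurs on $\mathbb R$.*

*Proof:* In the first case, $\nu_j$ charges a set of dimension at most $j\alpha$ in $\mathbb R^{(j-1)d}$. In the second, put $g=|\Phi_\nu|^2$. Young's inequality gives

$$\int|\Phi_{\nu_j}|^2=g^{*j}(0)\le\|g\|_{j/(j-1)}^{\,j}<\infty,$$

so $\nu_j$ has a density.

Finally, let $0<\alpha<1$, and let $\nu$ be the image under a Brownian path of the natural measure on a self-similar Cantor set of dimension $\alpha/2$. By Kahane's theorem [20, Ch. 17], almost surely $\Phi_\nu(t)=O(|t|^{-\beta})$ for every $\beta<\alpha/2$. By the Hölder continuity of the path, the support has upper box dimension at most $\alpha$. The order is thus $k$ whenever $k-1<1/(1-\alpha)<k$. ∎

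We finish with the two planar errors of Section I. Let $\varphi=N(0,1)$. The law $\varphi\otimes\delta_0$ has order 2. It is not rigid, because it varies continuously in total variation under horizontal translations.

The law $\nu=\frac12(\varphi\otimes\delta_0+\delta_0\otimes\varphi)$ is rigid. Four observations from a single point always lie on a translate of the union of the two axes. Now suppose, by symmetry, that $x_1$ and $x_2$ have different abscissas. With probability $1/16$, the first two errors are vertical and the last two horizontal. Almost surely, a vertical line then contains at most one of the points $x_i+\varepsilon_i$, and a horizontal line at most two. So the infimum in (2) for $\nu_4$ is at least $1/16$.

For this law, $\nu$ is atomless and $\nu\ll\nu*\nu$. Any event that is impossible for all atomless $\mu$ is therefore impossible for point masses too. Theorem 4 gives a consistent test here, although no finite sample can certify an atom.

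## VI. CONCLUSION

For a known error law satisfying (H), we have determined when the density part, the discrete part and the number of jumps can be learned consistently, both for mixed measures and for arbitrary measures. In the mixed model, the singular masses $s_j$ also give the exact minimax risk of detection. Detecting $q$ jumps of total amplitude $p$ requires a sample size of order $q^{1-1/k}/p$ for large $q$ when the order $k$ is finite.

The estimates were constructed to establish what is possible, and we claim no rates of convergence or computational efficiency for them. It remains to find the minimax risk of detection for rigid errors when a singular continuous part is present.
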